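# HOW MUCH DOES THE MYOPIC RULE LOSE IN ONE-ARMED BANDIT PROBLEMS WITH COVARIATES?

Claude

*Autonomous unpublished manuscript*

Sarkar proved that, in a Bayesian one-armed bandit with a covariate and a one-parameter exponential family, the regrets of the myopic and optimal rules differ by $o(L)$, where $L=-\ln(1-\alpha)$ and $\alpha$ is the discount factor. We show that this cannot be improved. Under Sarkar's conditions the difference can equal, up to a bounded term, any nondecreasing concave function that is $o(L)$. Under closely related conditions, which require a bounded prior density and slightly more regularity, we evaluate the difference up to a bounded term and give an integral test for its boundedness. In the same setting, first-order optimality needs only a finite mean of the Fisher information, and can fail without it.

## 1. Introduction.

**1.1. *Statement of the problem.*** Patients are allocated one at a time to a known treatment or to a new one whose effect depends on an unknown parameter. A covariate is recorded before each allocation, and rewards are discounted by a factor $\alpha$. The myopic rule gives each patient the treatment with the larger posterior mean reward. Put
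$$L=\ln\frac1{1-\alpha}.$$
Under conditions recalled in Remark 3.1, Sarkar (1991) proved that the Bayes regrets of the myopic and optimal rules are asymptotic to the same multiple of $L$. Their difference $D_\alpha$ is therefore $o(L)$.

How large can $D_\alpha$ be? In Sarkar's numerical illustration, a finite-horizon Bernoulli problem with a uniform covariate, the tabulated difference never exceeds $0.02$. One might hope that $D_\alpha$ is always bounded.

**1.2. *Rationale for an unbounded loss.*** In the location model of Woodroofe (1979), the treatments nearly tie only near the decision boundary. Sarkar's model lets the treatment effect and the information vary separately with the covariate. There may thus be informative patients for whom the new treatment is certainly worse, but only slightly. The myopic rule never learns from them.

Heuristically, an extra observation at time $k$ lowers later regret by an amount of order $\sum_{i>k}i^{-2}\approx 1/k$. Patients who would be harmed by $h$ are then worth observing until time $1/h$. If they have a small probability $p$, the total gain is of order $p\ln(1/h)$. Sarkar's conditions do not make the sum of these gains finite.

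**1.3. *Summary of results.*** Under the conditions of Section 3.1, Theorem 1 evaluates the myopic and minimal regrets up to $O(1)$. Its corollary says that $D_\alpha$ is bounded exactly when an information-weighted mean of $\ln^+(1/h)$ is finite. The minimal regret is attained, up to $O(1)$, by tolerating an expected harm of order $1/k$ to the $k$th patient.

The other results show what cannot be improved. Theorem 2 realizes every nondecreasing concave $o(L)$ function as $D_\alpha+O(1)$ in one normal model satisfying Sarkar's conditions, varying only the covariate density. Theorem 3 shows that no tolerance of order $o(1/k)$ works for all these densities. Theorem 4 lowers the moment assumption on the information from two moments to one for first-order optimality, and shows that one is needed.

Section 2 formulates the problem and Section 3 states the results. Section 4 gives estimates that hold uniformly over policies, and Section 5 proves the theorems. Two technical proofs are in the Appendix.

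**1.4. *Summary of references.*** The closest results are the first-order theorems of Woodroofe (1979) and Sarkar (1991). Woodroofe (1982) analyzed the optimal rule for a large finite population under an ancillarity restriction. Lai (1987) obtained the squared-logarithmic Bayes regret of the problem without covariates.

Goldenshluger and Zeevi (2009) studied minimax rates in Woodroofe's model. Bastani, Bayati and Khosravi (2021) proved rate optimality of the myopic rule under covariate diversity. Singhvi, Zou and Bhattacharjee (2026) proved its first-order Bayes optimality in a high-dimensional Gaussian model. These later results concern rates or leading terms, and do not determine $D_\alpha$.

That an action known to be inferior may be worth taking for its information is familiar from Lattimore and Szepesvári (2017) and Russo and Van Roy (2018). Our Proposition 2 adapts to sequential allocation the relative entropy calculation of Clarke and Barron (1990); compare Wei (1987) on accumulated prediction errors. The use of root likelihood ratios in the Appendix follows Ibragimov and Has'minskii (1981). Inequality (15) is a form of Glaeser's (1963) inequality.

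## 2. Mathematical formulation.

**2.1. *The model.*** The covariate $X$ has a known distribution $F$, and $\theta$ has prior $\pi$. Let $Y$ be the reward from the new treatment minus the conditional mean reward from the known one. Assume $E|Y|<\infty$ and put
$$\mu(x,\theta)=E(Y\mid X=x,\theta),\qquad h(x,\theta)=-\mu(x,\theta).$$
Given $\theta$, the pairs $(X_k,Y_k)$ are independent copies of $(X,Y)$. We write $E_\theta$ for expectation given $\theta$, and $E$ when $\theta$ is also averaged.

**2.2. *Policies and their regret.*** A policy chooses $\delta_k\in\{0,1\}$ from $X_k$ and the data $\mathscr F_{k-1}$ on earlier patients. If $\delta_k=1$, the patient is *treated* and $Y_k$ is observed. Any randomization is included in $\mathscr F_0$.

Let $\pi_k$ be the posterior given $\mathscr F_{k-1}$, so that $\pi_1=\pi$, and let $\bar\mu_k(x)=\int\mu(x,\tau)\,\pi_k(d\tau)$. The regret and the *sacrifice* of $\delta$ are
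$$R_\alpha(\delta)=\sum_{k\ge1}\alpha^{k-1}E[\mu(X_k,\theta)^+-\delta_k\mu(X_k,\theta)],$$
$$S_\alpha(\delta)=\sum_{k\ge1}\alpha^{k-1}E[\delta_k\,\bar\mu_k(X_k)^-].$$
The sacrifice measures the harm knowingly done to treated patients.

**2.3. *A class of strategies.*** The myopic rule $\delta^0$ treats exactly when $\bar\mu_k(X_k)>0$. Put
$$R_\alpha^*=\inf_\delta R_\alpha(\delta),\qquad D_\alpha=R_\alpha(\delta^0)-R_\alpha^*.$$
Let $\mathscr C$ consist of the policies that treat whenever $\bar\mu_k(X_k)>0$. Since the value of the problem is convex in the prior, dynamic programming yields an optimal policy in $\mathscr C$ [Sarkar (1991), Sections 2.4 and 2.5]. This is the only result of that paper used in our proofs.

For a function $\beta\ge1$, define the *tolerance rule* $\delta^\beta\in\mathscr C$ by
$$\delta_k^\beta=1\quad\text{if and only if}\quad\bar\mu_k(X_k)>-\beta(X_k)/k.$$

## 3. One-parameter exponential family model.

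**3.1. *Assumptions.*** Let $\Theta$ be a compact interval in the interior of another compact interval $\Theta'$. Subscripts $ij$ denote $i$ derivatives in $x$ and $j$ in $\theta$.

CONDITION 1. Given $x$ and $\theta$, the response has density
$$p(y\mid x,\theta)=\exp\{\theta t(x,y)-\psi(x,\theta)\}$$
with respect to a measure $\Lambda_x$. For each $x$, $\psi(x,\cdot)$ is finite near $\Theta'$, $\psi_{02}>0$, and $\mu(x,\cdot)$ is twice continuously differentiable on $\Theta'$.

Write
$$J(x)=1+\sup_{\theta\in\Theta'}\psi_{02}(x,\theta),\qquad M(x)=1+\sup_{\theta\in\Theta'}|\mu_{02}(x,\theta)|.$$

CONDITION 2. The prior is concentrated on $\Theta$ and has a bounded density.

CONDITION 3. The covariate space is a real interval containing an interval $[a,b]$ such that $P(X>b)>0$ and:

- (a) for each $\theta\in\Theta'$, $\mu(x,\theta)$ has the sign of $x-x(\theta)$, for some $x(\theta)\in(a,b)$;
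- (b) $\mu$ is twice continuously differentiable on $[a,b]\times\Theta'$, and $\mu_{10}(x(\theta),\theta)>0$;
- (c) on $[a,b]$, $J$ is bounded and $F$ has a density $f$ that is Hölder continuous of some order $\gamma\in(0,1]$.

CONDITION 4. $\int(J^2+M)\,dF<\infty$.

REMARK 3.1. By *Sarkar's conditions* we mean the following. The family is exponential, with compact parameter interval and a prior density that is positive and continuous in its interior. The covariate density is bounded and continuous. The mean $\mu$ is finite, differentiable in $x$ near its zeros, and has positive derivative at them. Ties have probability zero, and every prior favors the new treatment with positive probability. Finally, the suprema over $\theta$ of $|\mu_{01}|$, $|\mu_{02}|$ and $\psi_{02}^2$ are $F$-integrable.

Neither set of conditions contains the other. The examples in Theorems 2 and 3 satisfy both.

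**3.2. *Examples.*** In both examples $\pi$ is uniform on $\Theta=[0,1]$, $\Theta'=[-\frac12,\frac32]$, $[a,b]=[-2,1]$ and $x(\theta)=-\theta$. The noise $Z$ is standard normal, with distribution function $\Phi$, and $\psi(x,\theta)=\theta^2/2$.

EXAMPLE 1. Let
$$Y=w(X)(X+\theta+Z),\qquad w(x)=\frac1{\sqrt{1+x^2}\,\cosh x}.$$
Call $F$ *admissible* if it has a bounded, positive, infinitely differentiable density that equals the standard normal density on $[-2,\infty)$. Here $\mu=w(x)(x+\theta)$, $\mu_{01}=w\le1$ and $\mu_{02}=0$. So every admissible $F$ satisfies Conditions 1–4 and Sarkar's conditions. Also
$$e^{x-1}<h(x,\theta)<e^{x+1}\qquad(x\le-2,\ \theta\in\Theta),\tag{1}$$
because $he^{-x}$ lies between $1/\sqrt5$ and $2$ there.

EXAMPLE 2. Let rewards be measured on a probit scale:
$$Y=\Phi(2X+\theta+Z)-\Phi(X/\sqrt2).$$
Then $\mu=\Phi((2x+\theta)/\sqrt2)-\Phi(x/\sqrt2)$. Conditions 1–4 hold whenever $F$ has a positive Lipschitz density. Uniformly in $\theta$, $\ln(1/h)\sim x^2/4$ as $x\to-\infty$.

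**3.3. *Results.*** For $u\ge0$, define
$$I(\theta,u)=\int_{h(x,\theta)<u}\psi_{02}(x,\theta)\,dF(x),\qquad
\kappa(\theta)=\frac{f(x(\theta))\,\mu_{01}(x(\theta),\theta)^2}{2\mu_{10}(x(\theta),\theta)}.$$
Thus $I(\theta,u)$ is the information per patient when harm below $u$ is tolerated. Sarkar's constant is $\bar c=\int c\,d\pi$, where $c(\theta)=\kappa(\theta)/I(\theta,0)$. Put
$$\Gamma(L)=\int_0^L\!\int_\Theta\kappa(\theta)\left\{\frac1{I(\theta,0)}-\frac1{I(\theta,e^{-s})}\right\}d\pi(\theta)\,ds.$$
Under Conditions 1–4 the inner integral decreases to zero, so $\Gamma$ is nondecreasing, concave and $o(L)$. All limits below are as $\alpha\to1$.

THEOREM 1. *Under Conditions 1–4,*
$$R_\alpha(\delta^0)=\bar cL+O(1),\qquad R_\alpha^*=\bar cL-\Gamma(L)+O(1).$$
*Moreover, $R_\alpha(\delta^\beta)=R_\alpha^*+O(1)$ for $\beta=J$, and also for $\beta\equiv1$ if $\int JM\,dF<\infty$. Uniformly in $\delta\in\mathscr C$,*
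$$R_\alpha(\delta)\ge R_\alpha^*+\tfrac12S_\alpha(\delta)-O(1).\tag{2}$$

COROLLARY T1.1. *Under Conditions 1–4, $1+D_\alpha$ is of the exact order of*
$$1+\int_\Theta\kappa(\theta)\int_{h>0}\psi_{02}\,\min\{L,\ln^+(1/h)\}\,dF\,d\pi.$$
*In particular, $D_\alpha$ is bounded if and only if*
$$\int_\Theta\kappa(\theta)\int_{h>0}\psi_{02}\,\ln^+(1/h)\,dF\,d\pi<\infty.\tag{3}$$

THEOREM 2. *Let $G$ be nondecreasing and concave on $[0,\infty)$, with $G(L)=o(L)$. In Example 1 there is an admissible $F$ for which*
$$D_\alpha=G(L)+O(1).$$

THEOREM 3. *Let $\rho_k\ge0$ and $k\rho_k\to0$. Let $\mathscr C_\rho$ consist of the policies in $\mathscr C$ that never treat when $\bar\mu_k(X_k)<-\rho_k$. In Example 1 there is an admissible $F$ for which*
$$\inf_{\delta\in\mathscr C_\rho}R_\alpha(\delta)-R_\alpha^*\to\infty.$$

THEOREM 4. (i) *If Conditions 1–3 hold and $\int J\,dF<\infty$, then $R_\alpha(\delta^0)$ and $R_\alpha^*$ both equal $\bar cL+o(L)$.*

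(ii) *Let $F=\Phi$ and let $\pi$ be uniform on $[0,1]$. Let $j\ge1$ be any continuous function with $j=1$ on $[-2,\infty)$ and $\int j\,dF=\infty$. There is a normal model with $\psi_{02}(x,\theta)=j(x)$ in which $\bar c>0$ and*
$$R_\alpha(\delta^0)=\bar cL+O(1),\qquad R_\alpha^*=o(L).$$
*It satisfies Conditions 1–3, and all of Sarkar's conditions except the moment condition on $\psi_{02}$.*

**3.4. *Comments.***

1. Theorems 1 and 2 identify the possible losses under Conditions 1–4. Up to bounded terms, they are exactly the nondecreasing concave $o(L)$ functions.

2. In Example 2, $1+D_\alpha$ has the order of $1+E\min\{L,(X^-)^2\}$. The myopic rule is within a constant of optimal exactly when $X^-$ has a finite second moment. For a Cauchy covariate, its loss is of order $\sqrt L$.

3. By (2), the optimal rule's sacrifice stays bounded even when its gain over the myopic rule does not. The tolerance rules of Theorem 1 obtain that gain, up to $O(1)$, without using $F$ or $\alpha$.

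4. Under Conditions 1–4, a policy that never treats when $x<a$ has regret at least $\bar cL-O(1)$. Indeed, subtracting $1$ from $Y$ when $X<a$ leaves its regret unchanged and, by (4) below, makes (3) hold. Hence Thompson sampling, and optimism over subsets of $\Theta$, improve on the myopic rule by at most a constant.

## 4. Preliminary lemmas and propositions.

**4.1. *Preliminaries.*** Conditions 1–3 hold throughout, and $\delta\in\mathscr C$. Constants $C$ depend on the model but not on $k$, $\alpha$, $\delta$, $x$ or $\theta$. The function $\kappa$ is bounded and $I(\theta,0)\ge\int_{x>b}\min_\Theta\psi_{02}\,dF>0$, so $c^*=\sup_\Theta c$ is finite.

Let $A_k$ be the set of covariate values that would be treated at time $k$. It is determined by $\mathscr F_{k-1}$. Put
$$I_k=\int_{A_k}\psi_{02}(x,\theta)\,dF,\qquad
\Delta_k=\int(\tau-\theta)\,\pi_k(d\tau),\qquad
s_k^6=\int(\tau-\theta)^6\,\pi_k(d\tau).$$
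Then $s_k>0$ and $|\Delta_k|\le s_k\le|\Theta|$.

On $[a,b]\times\Theta$, the ratio $\mu(x,\theta)/(x-x(\theta))$ extends to a positive continuous function. Thus, for $x\in[a,b]$ and $u>0$,
$$\begin{gathered}|x-x(\theta)|\le C|\mu(x,\theta)|,\qquad|\bar\mu_k(x)-\mu(x,\theta)|\le Cs_k,\\
F\{x\in[a,b]:|\mu(x,\theta)|\le u\}\le Cu.\end{gathered}\tag{4}$$

PROPOSITION 1. *There is a function $Q\ge1$, depending only on $\pi$ and with all $\pi$-moments finite, such that for almost every $\theta$,*
$$E_\theta s_k^p\le C\{Q(\theta)/k\}^{p/2}\qquad(0<p\le6).\tag{5}$$
*If $\int J\,dF<\infty$, then also*
$$\Big|E_\theta\ln\frac{d\pi_k}{d\pi}(\theta)-\frac12\ln k\Big|\le CQ(\theta).\tag{6}$$

The proof is in the Appendix.

**4.2. *The balance between information and error.*** Define
$$\varepsilon_k=\int J\min\{1,(J/k)^{1/4}\}\,dF,\qquad
\Omega_\alpha=1+\sum_k\alpha^{k-1}\varepsilon_k/k.$$
If $\int J\,dF<\infty$, then $\varepsilon_k\to0$ and $\Omega_\alpha=o(L)$. Under Condition 4, $\varepsilon_k=O(k^{-1/4})$ and $\Omega_\alpha=O(1)$.

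PROPOSITION 2. *Suppose $\int J\,dF<\infty$. If $0\le v_k(\theta)\le c^*$ and $v_k(\theta)$ is nondecreasing in $k$, then*
$$\Big|\sum_k\alpha^{k-1}E\big[v_k(\theta)(I_k\Delta_k^2-1/k)\big]\Big|\le C\Omega_\alpha.$$

PROOF. Let $K_k(x)$ be the relative entropy of $p(\cdot\mid x,\theta)$ with respect to $\int p(\cdot\mid x,\tau)\,\pi_k(d\tau)$, and let $g_k=2E_\theta\int_{A_k}K_k\,dF$. Bayes' formula gives
$$g_k=2E_\theta\Big[\ln\frac{d\pi_{k+1}}{d\pi}(\theta)-\ln\frac{d\pi_k}{d\pi}(\theta)\Big].$$
By (6), the partial sums of $g_k-1/k$ are bounded by $CQ$. The sequence $\alpha^{k-1}v_k$ tends to zero and has total variation at most $2c^*$. Summation by parts gives
$$\Big|\sum_k\alpha^{k-1}v_k(g_k-1/k)\Big|\le CQ.$$
By Lemma P2.1 below and (5), $|g_k-E_\theta I_k\Delta_k^2|\le CQ^2\varepsilon_k/k$. Sum these errors and integrate over $\theta$. □

LEMMA P2.1. *For every $x$,*
$$\big|K_k(x)-\tfrac12\psi_{02}(x,\theta)\Delta_k^2\big|\le C\min\{J(x)s_k^2,\ (J(x)s_k^2)^{5/4}\}.$$

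This lemma is also proved in the Appendix.

**4.3. *Decomposition of the regret.***

PROPOSITION 3. *Uniformly in $\alpha$ and $\delta\in\mathscr C$,*
$$R_\alpha(\delta)=\sum_k\alpha^{k-1}E[\kappa(\theta)\Delta_k^2]+S_\alpha(\delta)+O(1).$$

PROOF. Let $U_k\subset[a,b]$ be the set where exactly one of $\bar\mu_k(x)$ and $\mu(x,\theta)$ is positive. Conditioning on $\mathscr F_{k-1}$ and $X_k$ shows that the regret for patient $k$ is
$$E\int_{U_k}|\mu|\,dF+E[\delta_k\bar\mu_k(X_k)^-].$$
By (5), it suffices to prove
$$\int_{U_k}|\mu|\,dF=\kappa(\theta)\Delta_k^2+O(s_k^{2+\gamma}).\tag{7}$$
We may assume that $s_k$ is below a small fixed constant, since (7) is otherwise trivial.

Put $y=x-x(\theta)$. By (4), $|y|\le Cs_k$ on $U_k$. In any such window, with derivatives evaluated at $(x(\theta),\theta)$,
$$\mu=\mu_{10}y+O(s_k^2),\qquad
\bar\mu_k=\mu_{10}y+\mu_{01}\Delta_k+O(s_k^2),\qquad
f(x)=f(x(\theta))+O(s_k^\gamma).$$
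In the variable $y$, therefore, $U_k$ differs from the interval with endpoints $0$ and $-\mu_{01}\Delta_k/\mu_{10}$ by a set of length $O(s_k^2)$. On that set $\mu=O(s_k)$. Integrating $f(x(\theta))\mu_{10}|y|$ over the interval gives (7). □

**4.4. *A lower bound for all policies in $\mathscr C$.***

PROPOSITION 4. *Suppose $\int J\,dF<\infty$. Let $u_k\ge0$ be nonincreasing and let $v_k=\kappa(\theta)/I(\theta,u_k)$. Then*
$$R_\alpha(\delta)\ge\sum_k\alpha^{k-1}\Big(\frac{Ev_k}k-B_k\Big)+\tfrac12S_\alpha(\delta)-C\Omega_\alpha,$$
*where*
$$B_k=E\int_{A_k\cap\{x<a,\ h\ge u_k\}}\big(c^*J\Delta_k^2-\tfrac12h\big)^+\,dF.$$
*Furthermore,*
$$B_k\le C\int_\Theta\int_{x<a,\ h\ge u_k}\min\Big\{\frac{JQ}k,\frac{J^2Q^2}{k^2h}\Big\}\,dF\,d\pi.\tag{8}$$

PROOF. Splitting $A_k$ according to whether $h<u_k$ gives
$$v_kI_k\Delta_k^2\le\kappa\Delta_k^2+\int_{A_k\cap\{h\ge u_k\}}c^*J\Delta_k^2\,dF.\tag{9}$$
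The last domain has no points above $b$. We divide it into three parts, and use
$$(y-z/2)^+\le y^2/(2z)\qquad(z>0).\tag{10}$$

On $x<a$, the expected integral is at most
$$B_k+\tfrac12E\int_{A_k\cap\{x<a\}}h\,dF=B_k+\tfrac12E\int_{A_k\cap\{x<a\}}\bar\mu_k^-\,dF.$$

At points of $[a,b]$ with $\bar\mu_k>-s_k$, the inequality $h\ge0$ and (4) give $|\mu|\le Cs_k$. These points have $F$-measure at most $Cs_k$, and contribute at most $Cs_k^3$.

At points of $[a,b]$ with $\bar\mu_k\le-s_k$, (10) bounds the integrand by $\frac12\bar\mu_k^-+Cs_k^3$.

The last term of (9) therefore has expectation at most
$$B_k+\tfrac12E[\delta_k\bar\mu_k(X_k)^-]+Ck^{-3/2}.$$
Propositions 2 and 3 now give the lower bound. Finally, (8) follows from (5) and (10). □

## 5. Proof of the theorems.

**5.1. *Evaluation of the myopic regret.*** For $\delta^0$, (4) gives $|I_k-I(\theta,0)|\le Cs_k$. Hence $\kappa\Delta_k^2=c(\theta)I_k\Delta_k^2+O(s_k^3)$. If $\int J\,dF<\infty$, Propositions 2 and 3 yield
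$$R_\alpha(\delta^0)=\bar cL+O(\Omega_\alpha).\tag{11}$$

**5.2. *Proof of Theorem 1.*** Here $\Omega_\alpha=O(1)$, so (11) proves the first assertion.

Take $u_k=1/k$ and $v_k=\kappa/I(\theta,1/k)$. With $N=e^L$, both $\sum_{k\le N}(1-\alpha^{k-1})/k$ and $\sum_{k>N}\alpha^{k-1}/k$ are at most $1$. Since $\kappa/I(\theta,u)$ is bounded and monotone in $u$, comparison with an integral gives
$$\sum_k\alpha^{k-1}\frac{Ev_k}k=\bar cL-\Gamma(L)+O(1).\tag{12}$$
Because $\sum_{k\ge1/h}k^{-2}\le2h$, (8) gives
$$\sum_kB_k\le C\int Q^2\,d\pi\int J^2\,dF<\infty.$$
By Proposition 4, uniformly in $\delta\in\mathscr C$,
$$R_\alpha(\delta)\ge\bar cL-\Gamma(L)+\tfrac12S_\alpha(\delta)-C.\tag{13}$$

For the matching upper bound, use $\delta^\beta$. For either choice in the theorem, $\beta$ is bounded on $[a,b]$ and $\int(\beta+JM/\beta)\,dF<\infty$. Let
$$N_k=\{x:h(x,\theta)<1/k,\ \bar\mu_k(x)\le-\beta(x)/k\}.$$
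These are the patients counted in $I(\theta,1/k)$ whom the rule does not treat. Thus
$$\kappa\Delta_k^2\le v_kI_k\Delta_k^2+c^*\Delta_k^2\int_{N_k}J\,dF.$$
By Propositions 2 and 3 and (12), the bound $R_\alpha(\delta^\beta)\le\bar cL-\Gamma(L)+C$ will follow from
$$\sum_kE\int_{A_k}\bar\mu_k^-\,dF<\infty,\qquad
\sum_kE\Big[\Delta_k^2\int_{N_k}J\,dF\Big]<\infty.\tag{14}$$

Points above $b$ contribute nothing. Within $[a,b]$, both $N_k$ and $A_k\cap\{\bar\mu_k\le0\}$ lie in $\{|\mu|\le C(s_k+1/k)\}$. By (4) and (5), their contributions at time $k$ are at most
$$CE[(s_k^2+1/k)(s_k+1/k)]=O(k^{-3/2}).$$

Now fix $x<a$ and suppress it from the notation, so that $h>0$ on $\Theta'$. Take $\tau_k,\tau_k'$ such that, given $\mathscr F_{k-1}$, the three variables $\theta,\tau_k,\tau_k'$ are independent with law $\pi_k$. Put
$$T_k=E\big[\{1+k(\tau_k-\tau_k')^2\}\,h(\theta)\,\mathbf 1\{h(\tau_k)\le2\beta/k\}\big].$$

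If $x\in A_k$, then $\int h\,d\pi_k<\beta/k$, and Markov's inequality gives $\pi_k\{h\le2\beta/k\}\ge\frac12$. Therefore
$$E[\bar\mu_k^-\mathbf 1\{x\in A_k\}]\le2T_k.$$
If $x\in N_k$, then $1\le(k/\beta)\int h\,d\pi_k$ and $h(\theta)\le2\beta/k$. Also $\Delta_k^2\le\int(\tau-\theta)^2\pi_k(d\tau)$. Therefore
$$E[\Delta_k^2\mathbf 1\{x\in N_k\}]
\le\frac k\beta E\big[(\tau_k'-\theta)^2h(\tau_k)\mathbf 1\{h(\theta)\le2\beta/k\}\big]
\le\frac{T_k}\beta,$$
where the last step interchanges $\theta$ and $\tau_k$.

By Lemma T1.1 below, the contributions of $x<a$ to (14) are at most $C\int(\beta+M)\,dF$ and $C\int(J+JM/\beta)\,dF$. Both are finite. This proves the upper bound, which together with (13) gives all the remaining assertions. □

LEMMA T1.1. *For each $x<a$, $\sum_kT_k\le C\{\beta(x)+M(x)\}$.*

PROOF. Fix $r>0$ so small that $\tau-r(\theta-\tau)\in\Theta'$ for all $\theta,\tau\in\Theta$. Since $h$ is positive at that point, Taylor's theorem gives
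$$0\le h(\tau)-rh'(\tau)(\theta-\tau)+\tfrac12Mr^2(\theta-\tau)^2.$$
Insert this bound on $h'(\tau)(\theta-\tau)$ into the expansion of $h(\theta)$ about $\tau$. The result is
$$h(\theta)\le C\{h(\tau)+M(\theta-\tau)^2\}.\tag{15}$$

Let $W_k=1+k(\tau_k-\theta)^2+k(\tau_k'-\theta)^2$. By (5), $E_\theta W_k^3\le CQ^3$. By (15), the event $h(\tau_k)\le2\beta/k$ implies $k\le nW_k$, where $n=C(\beta+M)/h(\theta)$. Its indicator is thus at most $W_k^2\min\{1,n^2/k^2\}$. Since $1+k(\tau_k-\tau_k')^2\le2W_k$,
$$T_k\le C\int Q(\theta)^3h(\theta)\min\{1,n^2/k^2\}\,d\pi(\theta).$$
Finally, $\sum_k\min\{1,n^2/k^2\}\le2n$. □

PROOF OF COROLLARY T1.1. The function $I$ is bounded above and away from zero. Hence $1/I(\theta,0)-1/I(\theta,u)$ is within constant factors of $I(\theta,u)-I(\theta,0)$. By Fubini's theorem,
$$\int_0^L\{I(\theta,e^{-s})-I(\theta,0)\}\,ds=\int_{h>0}\psi_{02}\min\{L,\ln^+(1/h)\}\,dF.$$
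Now use $0\le D_\alpha=\Gamma(L)+O(1)$. □

**5.3. *Proof of Theorem 2.*** The functions $\kappa>0$ and $I(\theta,0)=\Phi(\theta)$ are the same for all admissible $F$. Define
$$H(y)=\int_0^1\kappa(\theta)\Big\{\frac1{\Phi(\theta)}-\frac1{\Phi(\theta)+y}\Big\}\,d\theta,\qquad y\ge0.$$
This function is Lipschitz and strictly increasing, with $H(0)=0$. By (1) and (4), for $s\ge3$,
$$F(-s-1)\le I(\theta,e^{-s})-I(\theta,0)\le F(-s+1)+Ce^{-s}.\tag{16}$$

The right derivative $G'$ decreases to zero. So $y(s)=H^{-1}(G'(s))$ is defined for large $s$ and decreases to zero. Let $\chi$ be a smooth probability density supported in $(0,1)$. For $s\ge s_0$, put
$$F(-s)=e^{-s}+\int_0^1y(s-u)\chi(u)\,du,$$
where $s_0>3$ is so large that this is defined and $F(-s_0)<\Phi(-2)$. This tail has a bounded, positive, smooth density. Join it smoothly and positively to the normal density across $[-s_0,-2]$, placing mass $\Phi(-2)-F(-s_0)$ there. The resulting $F$ is admissible.

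For large $s$ we have $y(s)\le F(-s)\le y(s-1)+e^{-s}$. By (16),
$$G'(s+1)\le\Gamma'(s)\le G'(s-2)+Ce^{-s}$$
for almost all large $s$. Integration gives $\Gamma(L)=G(L)+O(1)$, and Theorem 1 applies. □

**5.4. *Proof of Theorem 3.*** Put $u_k=e^2\sup_{i\ge k}\rho_i+k^{-2}$. Then $u_k$ decreases and $ku_k\to0$. For $x<-2$, define
$$n(x)=\sum_k\frac1k\,\mathbf 1\{eu_k\le e^x\le1/(ek)\}.$$
Fix $0<\varepsilon<1/e$. When $x$ is sufficiently negative, every integer in $[\varepsilon e^{-x},e^{-x-1}]$ satisfies $eku_k\le\varepsilon$, and so is counted in $n(x)$. Since $\varepsilon$ is arbitrary, $n(x)\to\infty$ as $x\to-\infty$.

Choose separated unit intervals in $(-\infty,-3)$ such that $n\ge2^i$ on the $i$th. Take an admissible $F$ giving that interval mass at least a fixed multiple of $2^{-i}$. Then $\int_{x<-2}n\,dF=\infty$.

Let $\delta\in\mathscr C_\rho$. If $x<-2$ belongs to $A_k$, then (1) gives $e^{x-1}<\rho_k$, and hence $h(x,\theta)<u_k$. Thus $B_k=0$ in Proposition 4. By that proposition, (12) and Theorem 1,
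$$R_\alpha(\delta)-R_\alpha^*\ge\sum_k\frac{\alpha^{k-1}}k\int_0^1\kappa(\theta)\Big\{\frac1{I(\theta,u_k)}-\frac1{I(\theta,1/k)}\Big\}\,d\theta-C.$$
For all but finitely many $k$ we have $u_k\le1/k$. By (1), the integral is then at least
$$C^{-1}F\{x<-2:eu_k\le e^x\le1/(ek)\}.$$
The lower bound does not depend on $\delta$, and tends to infinity by monotone convergence. □

**5.5. *Proof of Theorem 4.*** (i) By (11), $R_\alpha(\delta^0)=\bar cL+o(L)$. Apply Proposition 4 with $u_k=0$. By (8) and dominated convergence, $kB_k\to0$ uniformly in $\delta\in\mathscr C$. Hence $R_\alpha^*\ge\bar cL-o(L)$.

(ii) The integral of $j$ over every left half-line is infinite. We can therefore choose $3\le y_k\uparrow\infty$ so slowly that
$$m_k=\int_{x\le-y_k}\min\{j(x),k\}\,dF(x)\to\infty.$$
Choose a continuous $w$ with $0<w\le1$, equal to $1$ on $[-2,\infty)$, such that $|x|w(x)\le k^{-2}$ whenever $x\le-y_k$. This is possible because only finitely many constraints concern any bounded set. Let
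$$Y=w(X)\{X+\theta+Z/\sqrt{j(X)}\}.$$
Then $\psi=j(x)\theta^2/2$ and $\mu=w(x)(x+\theta)$. The stated conditions hold with the intervals of Section 3.2, and $\bar c>0$.

The myopic rule never treats when $x<-2$. Its regret is therefore the same as for $j\equiv1$, namely $\bar cL+O(1)$.

Consider the policy that treats when $\bar\mu_k(X_k)>0$ or $X_k\le-y_k$. Its sacrifice is at most $\sum k^{-2}$. Every patient $i<k$ with $X_i\le-y_k$ has been treated. Given the covariates, the precision-weighted mean of $Y_i/w(X_i)-X_i$ over these patients estimates $\theta$ with mean squared error at most $1/V_k$, where
$$V_k=\sum_{i<k}\min\{j(X_i),k\}\,\mathbf 1\{X_i\le-y_k\}.$$
Now $EV_k=(k-1)m_k$ and $\operatorname{Var}V_k\le kEV_k$. For $k\ge2$, the event $\{V_k<EV_k/2\}\in\mathscr F_{k-1}$ thus has probability at most $8/m_k$.

Off this event, use the least squares property of the posterior mean. On it, use (5) and the Cauchy–Schwarz inequality. Together these give
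$$E\Delta_k^2\le\frac2{(k-1)m_k}+\frac C{k\sqrt{m_k}}=o(1/k).$$
Neither (5) nor Proposition 3 requires a moment of $J$. So this policy has regret $o(L)$. □

## APPENDIX

**Concentration of the posterior.**

PROOF OF PROPOSITION 1. Define
$$Q(\theta)=1+\sup_U\ln^+\{|U|/\pi(U)\},$$
where $U$ runs over open intervals of length less than $2$ containing $\theta$. For $y>1$, a compact subset of $\Theta\cap\{Q>1+\ln y\}$ has a finite cover by such intervals, each meeting $\Theta$ and satisfying $\pi(U)<|U|/y$. In a minimal subcover, no point lies in more than two intervals. Hence
$$\pi\{Q>1+\ln y\}\le2(|\Theta|+4)/y,$$
and $Q$ has all moments. With $r=k^{-1/2}$,
$$\pi[\theta,\theta+r]\ge re^{-Q},\qquad\pi[\theta-r,\theta]\ge re^{-Q}.\tag{17}$$

Let $\lambda(\tau)$ be the likelihood ratio of $\tau$ to $\theta$ based on $\mathscr F_{k-1}$. It is log-concave, $\lambda(\theta)=1$ and $E_\theta\lambda(\tau)=1$. The Hellinger affinity for a treated patient with covariate $x$ is
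$$\exp\Big\{\psi\Big(x,\frac{\tau+\theta}2\Big)-\frac{\psi(x,\tau)+\psi(x,\theta)}2\Big\}
\le\exp\Big\{-\frac{(\tau-\theta)^2}8\min_\Theta\psi_{02}(x,\cdot)\Big\}.$$
All patients with $x>b$ are treated, and $\Theta$ is bounded. So each factor of $\lambda(\tau)^{1/2}$ has conditional mean at most $1-\eta(\tau-\theta)^2$, for a fixed $\eta>0$. It follows that
$$E_\theta\lambda(\tau)^{1/2}\le Ce^{-\eta k(\tau-\theta)^2}.\tag{18}$$

Let $z\ge2r$ and $\theta+z\in\Theta$. Outside an event of probability at most $Ce^{-\eta kz^2}$, we have $\lambda(\theta+z)\le1$. Log-concavity then gives, for $\tau\ge\theta+z$ and $\sigma\in[\theta,\theta+r]$,
$$\lambda(\tau)\le1,\qquad\lambda(\sigma)\ge\lambda(\tau)^{(\sigma-\theta)/(\tau-\theta)}\ge\lambda(\tau)^{1/2}.$$
By (17) and Condition 2, the posterior density at such a $\tau$ is at most $Ce^Qr^{-1}\lambda(\tau)^{1/2}$. Integrate using (18), and argue in the same way to the left of $\theta$. This yields
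$$E_\theta\,\pi_k\{\tau:|\tau-\theta|>z\}\le\min\{1,Ce^{Q-\eta kz^2}\}.$$
After enlarging $C$, this also holds for $z<2r$. Integration against $6z^5\,dz$ proves (5) for $p=6$, and Jensen's inequality gives the other cases.

For (6), note that $(d\pi_k/d\pi)(\theta)=1/\int\lambda\,d\pi$. If $|\tau-\theta|\le r$, then $E_\theta\ln\lambda(\tau)\ge-\frac12\int J\,dF$. Jensen's inequality and (17) give
$$E_\theta\ln\int\lambda\,d\pi\ge\ln r-Q-C.$$

Conversely, let $y\ge1$ and $z=r\sqrt y$. Outside an event of probability at most $Ce^{-\eta y}$, we have $\lambda\le1$ wherever $|\tau-\theta|\ge z$. In that case
$$\int_\Theta\lambda\,d\tau\le\int_{\Theta\cap\{|\tau-\theta|<z\}}\lambda\,d\tau+\int_\Theta\lambda^{1/2}\,d\tau.$$
The right side has expectation at most $2z+Cr$. Thus $P_\theta\{\int_\Theta\lambda\,d\tau>yr\}\le Cy^{-1/2}$. Since the prior density is bounded, $E_\theta\ln\int\lambda\,d\pi\le\ln r+C$. □

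**Expansion of the relative entropy.**

PROOF OF LEMMA P2.1. Fix $x$, $\theta$ and $\pi_k$. In this proof $E$ refers only to $Y\sim p(\cdot\mid x,\theta)$. Put $\varepsilon=\sqrt J\,s_k$ and
$$\ell_\tau=\ln\frac{p(Y\mid x,\tau)}{p(Y\mid x,\theta)},\qquad
\bar\ell=\int\ell_\tau\,\pi_k(d\tau),\qquad
q=\ln\int e^{\ell_\tau}\,\pi_k(d\tau).$$
Then $K_k=-Eq$, $Ee^q=1$, $\bar\ell\le q$ and $0\le-E\bar\ell\le\varepsilon^2/2$. Consequently
$$0\le K_k\le\varepsilon^2/2,\qquad0\le E(q-\bar\ell)\le\varepsilon^2/2.\tag{19}$$
Since $\psi_{02}\Delta_k^2\le\varepsilon^2$, this settles the case $\varepsilon\ge1$.

Suppose $\varepsilon<1$, and let $r_0$ be the distance from $\Theta$ to the boundary of $\Theta'$. Under any parameter in $\Theta$, the centered statistic $t(x,Y)$ has moment generating function at most $e^{r_0^2/2}$ at $\pm r_0/\sqrt J$. Its third absolute moment is therefore at most $CJ^{3/2}$.

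Under either $\theta$ or $\tau$, $\ell_\tau$ equals $\tau-\theta$ times the centered statistic, plus a constant of modulus at most $J(\tau-\theta)^2/2$. Hence
$$\int E[|\ell_\tau|^3(1+e^{\ell_\tau})]\,\pi_k(d\tau)\le C\varepsilon^3.$$
We have $q^-\le|\bar\ell|$, and $z(\ln^+z)^3$ is convex. Jensen's inequality therefore gives
$$E|\bar\ell|^3+E[|q|^3e^{q^+}]\le C\varepsilon^3.$$
It follows that
$$K_k=E(e^q-1-q)=\tfrac12Eq^2+O(\varepsilon^3).$$
By (19) and the Cauchy–Schwarz inequality,
$$E|q^2-\bar\ell^{\,2}|\le\{E(q-\bar\ell)\}^{1/2}\{E(|q|+|\bar\ell|)^3\}^{1/2}\le C\varepsilon^{5/2}.$$
Finally, $\operatorname{Var}\bar\ell=\psi_{02}(x,\theta)\Delta_k^2$ and $(E\bar\ell)^2\le\varepsilon^4/4$. □
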